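# The worst-case asymptotic variance of the Rao-Blackwellised particle filter under residual and shuffled stratified resampling

Claude

*Autonomous unpublished manuscript*

**Abstract:** With multinomial resampling and matched proposals, such as the bootstrap proposals, the Rao-Blackwellised particle filter (RBPF) never has a larger asymptotic variance than the standard particle filter (SPF). Lindsten, Schön and Olsson gave an explicit expression for the difference. We extend it to residual resampling and to stratified resampling in random order, assuming finite second moments and an arithmetic condition on the weights. For both schemes the difference can be negative, and we find the exact worst case over models with matched proposals. Under residual resampling, the ratio of the RBPF variance to the SPF variance is unbounded already at the second time step. This contradicts the residual part of a theorem of Chopin (2004). Under stratified resampling in random order, the supremum of the ratio at time $t$ is given by a concave programme in $t$ variables, and it increases to $e/(e-2)\approx3.78$.

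**Keywords:** Particle filtering, Rao-Blackwellisation, Stratified resampling, Residual resampling, Asymptotic variance.

## 1. INTRODUCTION AND RELATED WORK

A particle filter approximates the posterior distribution in a state-space model by a weighted sample. When one part of the state can be integrated out given the other, only the remaining part has to be simulated. The resulting Rao-Blackwellised particle filter (RBPF) usually costs more per particle than the standard particle filter (SPF), and is expected to be more accurate in return (Doucet et al., 2000).

Two results support this expectation. Chopin (2004, Theorem 3) states that, for matched proposals and test functions of the simulated part, the asymptotic variance of the RBPF is at most that of the SPF. The statement covers both multinomial and residual resampling. Lindsten et al. (2011, Theorem 3) give an explicit expression for the variance difference under multinomial resampling, for general test functions and a wider class of proposals. They suggest that similar results should be available for other resampling schemes.

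The question matters because multinomial resampling is often replaced by the residual or stratified scheme, whose conditional variances are never larger (Douc et al., 2005). Limit theorems for residual resampling are given by Chopin (2004) and Douc and Moulines (2008). Flenghi and Jourdain (2023) prove a central limit theorem for one stratified step applied to independent particles, and obtain a multi-step variance formula subject to a conjecture. Gerber et al. (2019) analyse stratified resampling of particles sorted by state. Here the particles are instead shuffled before each stratified step, as in Koskela et al. (2024).

We extend the expression of Lindsten et al. (2011) to these two schemes and show that its sign can change. Our main contribution is the exact worst case, for matched proposals and under the moment and arithmetic conditions of Assumption 1. With residual resampling, Rao-Blackwellisation can increase the asymptotic variance by an arbitrarily large factor, so the residual part of Chopin's theorem does not hold as stated. With shuffled stratified resampling, we find the optimal factor for every horizon, and it never exceeds $e/(e-2)$. The key step is a sharp bound on the variance that stratification can save.

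Section 2 defines the filters and Section 3 gives their asymptotic variances. Section 4 states the main result, and Section 5 constructs the extremal models. Sections 6 and 7 discuss the consequences and conclude. The remaining proofs are in Appendix A.

## 2. BACKGROUND

### 2.1 Notation

We write $\mu(g)$ for the integral of $g$ under a measure $\mu$, and $V(g)$ for the function obtained by integrating $g$ under a kernel $V$. The integer and fractional parts of $w$ are $\lfloor w\rfloor$ and $\{w\}$, and $x_+=\max(x,0)$. Convolution of functions and measures on $[0,\infty)$ is denoted by $*$. The constant function one on this half-line is $\mathbf 1$, and $\mathbb I$ denotes an indicator.

### 2.2 Particle filtering

Fix a horizon $t\ge2$ and a sequence of observations from a possibly time-inhomogeneous state-space model. Let $\phi_s$ be the law of $X_{1:s}$ given $Y_{1:s}$. Choose an initial proposal $\pi_1$ and transition kernels $R_s$ from $\mathsf X^s$ to $\mathsf X^{s+1}$. Put
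$$\pi_{s+1}=\phi_sR_s,\qquad W_s=\frac{d\phi_s}{d\pi_s},$$
where the densities are assumed to exist.

The SPF starts from $N$ independent draws from $\pi_1$. At time $s$, the particles $x_s^i\in\mathsf X^s$ receive the weights
$$w_i=\frac{W_s(x_s^i)}{\bar W_s},\qquad \bar W_s=\frac1N\sum_{j=1}^NW_s(x_s^j),$$
with $w_i=1$ if $\bar W_s=0$. If $s<t$, particle $i$ is copied $O_i$ times and all copies are moved independently by $R_s$. We consider three ways of choosing the $O_i$.

- *Multinomial* (mul). Draw $N$ independent indices with probabilities $w_i/N$.
- *Residual* (res). Keep $\lfloor w_i\rfloor$ copies of particle $i$. Complete the sample by independent draws with probabilities proportional to $\{w_i\}$.
- *Stratified* (str). Relabel the particles by a uniform random permutation. Cut $[0,N)$ into consecutive intervals $I_i$ of lengths $w_i$. Draw one independent uniform point in each stratum $[n-1,n)$, and let $O_i$ count the points in $I_i$.

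Throughout, stratified resampling includes this permutation. For $f\in\mathsf L^1(\phi_t)$, the estimator of $\phi_t(f)$ is $\hat f^N_{\sf SPF}=N^{-1}\sum_iw_if(x_t^i)$.

### 2.3 Rao-Blackwellised particle filter

Suppose that $X_s=(\Xi_s,Z_s)$ and
$$\phi_s(dx_{1:s})=\phi_s^m(d\xi_{1:s})\,\phi_s^c(dz_{1:s}\mid\xi_{1:s}),$$
with $\phi_s^c$ tractable. The RBPF is the algorithm above with targets $\phi_s^m$ and proposals $\pi_1^m,R_s^m$. Applying it to the test function $\phi_t^c(f)$ gives the estimator $\hat f^N_{\sf RBPF}$. Every quantity defined for the SPF has an RBPF counterpart, marked by a superscript $m$.

## 3. PROBLEM FORMULATION

Define, backwards in time,
$$H_t=f-\phi_t(f),\qquad H_s=R_s(W_{s+1}H_{s+1}),$$
with the value zero on the $\phi_s$-null set where the integral does not converge absolutely. Then $\phi_s(H_s)=0$. Put
$$u_s=\pi_s(W_s^2H_s^2),\qquad b_s=\pi_s(W_sH_s^2)=\phi_s(H_s^2).\tag{1}$$
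Jensen's inequality gives $b_s\le u_{s+1}$.

**Assumption 1.** The following conditions and their RBPF counterparts hold. For $s\le t$, $u_s<\infty$. For $s<t$:

- under residual resampling, $\pi_s(W_s\in\{1,2,\dots\})=0$;
- under stratified resampling, there is no integer $k\ge1$ such that $kW_s$ is $\pi_s$-almost surely an integer.

The arithmetic conditions hold, for instance, if the law of $W_s$ has no atoms in $(0,\infty)$.

To describe the effect of a resampling scheme, consider a random pair $(W,H)$ with
$$W\ge0,\qquad \mathrm EW=1,\qquad \mathrm E[WH^2]<\infty.\tag{2}$$
Take independent copies $(W^{(j)},H^{(j)})$, and let $S_n=W^{(1)}+\dots+W^{(n)}$, with $S_0=0$. Let $\mathsf h$ be the step function equal to $H^{(j)}$ on $[S_{j-1},S_j)$, and put
$$C(y)=\mathrm E\Big[H^{(1)}\int_0^{W^{(1)}}\mathsf h(x+y)\,dx\Big],\qquad y\ge0.\tag{3}$$

**Definition 1.** The *saving* $d(W,H)$ of a scheme is
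$$
\begin{aligned}
d^{\rm mul}&=(\mathrm E[WH])^2,\\
d^{\rm res}&=\mathrm E[\lfloor W\rfloor H^2]+\frac{(\mathrm E[\{W\}H])^2}{\mathrm E\{W\}},\\
d^{\rm str}&=2\int_0^1(1-y)\,C(y)\,dy.
\end{aligned}\tag{4}
$$
Its *resampling variance* is $r(W,H)=\mathrm E[WH^2]-d(W,H)$. We write $d_s$ and $r_s$ for the values at the pair $(W_s,H_s)$ under $\pi_s$.

In the residual case, Assumption 1 makes the denominator positive, and
$$r^{\rm res}=\min_{c\in\mathbb R}\mathrm E[\{W\}(H-c)^2].\tag{5}$$
In the multinomial case $d_s=0$.

**Theorem 1.** Under Assumption 1, for each of the three schemes, $\sqrt N(\hat f^N_{\sf SPF}-\phi_t(f))$ converges in distribution to $\mathcal N(0,\sigma_t^2)$, where
$$\sigma_t^2=\sum_{s=1}^tu_s-\sum_{s=1}^{t-1}d_s=u_1+\sum_{s=1}^{t-1}\big[r_s+(u_{s+1}-b_s)\big].\tag{6}$$
Moreover, $0\le d_s\le b_s$. The same statements hold for the RBPF, whose asymptotic variance we denote by $\tau_t^2$.

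**Proof.** Given in Appendix A.1.

Up to the form of the moment conditions, the multinomial and residual cases are known (Chopin, 2004; Douc and Moulines, 2008). The stratified case uses the equidistribution of the cumulative weights modulo one, as do Flenghi and Jourdain (2023).

Let both filters use the same scheme. Our objects of study are the variance reduction $\Delta_t(f)=\sigma_t^2-\tau_t^2$ and the largest possible value of $\tau_t^2/\sigma_t^2$.

## 4. THE MAIN RESULT

We link the two sets of proposals as in Lindsten et al. (2011).

**Assumption 2.** There are positive functions $a_s$ of $\xi_{1:s}$ and transition kernels $\pi_s^c$ such that $\pi_1(d\xi,dz)=a_1(\xi)\pi_1^m(d\xi)\pi_1^c(dz\mid\xi)$ and, for $2\le s\le t$ and every $\tilde\xi$,
$$\int\phi_{s-1}^c(d\tilde z\mid\tilde\xi)\,R_{s-1}\big((\tilde\xi,\tilde z),d(\xi,z)\big)=a_s(\xi)\,R_{s-1}^m(\tilde\xi,d\xi)\,\pi_s^c(dz\mid\xi).$$

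We call the proposals *matched* if $a_s\equiv1$ for all $s$. This is the setting of Chopin (2004). It includes the case where each filter uses its bootstrap proposal (Lindsten et al., 2011, Section 5.1).

**Theorem 2.** Under Assumptions 1 and 2, $H_s^m=\phi_s^c(H_s)$ holds $\phi_s^m$-almost surely, and for each of the three schemes
$$
\Delta_t(f)=\sum_{s=1}^t\pi_s^m\Big[\frac{1-a_s}{a_s}(W_s^mH_s^m)^2+a_s\mathrm{Var}_{\pi_s^c}(W_sH_s)\Big]-\sum_{s=1}^{t-1}(d_s-d_s^m).\tag{7}
$$

**Proof.** Given in Appendix A.2.

The first sum is the recursion of Lindsten et al. (2011), written out for an independent initial sample. It is nonnegative for matched proposals. The second sum vanishes under multinomial resampling, but can otherwise outweigh the first.

To control it, define for $u>0$ and $b\ge0$
$$\Gamma(u,b)=2b\int_0^1(1-y)e^{-yb/u}\,dy=2u\int_0^1\big(1-e^{-yb/u}\big)\,dy,\tag{8}$$
and extend $\Gamma$ continuously by $\Gamma(0,b)=0$.

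**Theorem 3.** Let $(W,H)$ satisfy (2), with $\mathrm E[WH]=0$ and $\mathrm E[W^2H^2]<\infty$. Then
$$d^{\rm str}(W,H)\le\Gamma\big(\mathrm E[W^2H^2],\,\mathrm E[WH^2]\big).\tag{9}$$

**Proof.** Given in Appendix A.3.

The example in Section 5.2 shows that no smaller continuous function can replace $\Gamma$. Now put
$$\lambda_t=\max\Big\{\sum_{s=1}^{t-1}\Gamma(v_s,v_{s+1}):\ v_s\ge0,\ \sum_{s=1}^tv_s=1\Big\}.\tag{10}$$
For a given scheme, let $\Lambda_t$ be the supremum of $\tau_t^2/\sigma_t^2$ over all models, matched proposals and test functions satisfying Assumption 1 and $\sigma_t^2>0$. The known multinomial ordering says that $\Lambda_t^{\rm mul}=1$.

**Theorem 4.** Let $t\ge2$.

(i) Under stratified resampling and Assumption 1,
$$(1-\lambda_t)\sum_{s=1}^tu_s\le\sigma_t^2\le\sum_{s=1}^tu_s,\tag{11}$$
and likewise for the RBPF. If Assumption 2 also holds, with $a_s\le\bar a$ for all $s$, then $\tau_t^2\le\bar a\,\sigma_t^2/(1-\lambda_t)$.

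(ii) The worst case under stratified resampling is
$$\Lambda_t^{\rm str}=\frac1{1-\lambda_t},\qquad\text{where}\quad\frac{t-1}t\cdot\frac2e\le\lambda_t\le\frac2e.$$
This sequence is nondecreasing and converges to $e/(e-2)$.

(iii) The worst case under residual resampling is $\Lambda_t^{\rm res}=\infty$.

The suprema in (ii) and (iii) are unchanged if we allow only finite state spaces, bootstrap proposals and test functions of $\xi_t$.

**Proof.** Given in Appendix A.4, using the examples of Section 5.

For instance, $\Lambda_2^{\rm str}\approx1.63$.

## 5. EXTREMAL MODELS WITH BOOTSTRAP KERNELS

In this section both filters use bootstrap proposals. Then $W_s$ is the normalised likelihood. Any nonnegative function of a finite state with $\pi_s$-mean one arises in this way: let $Y_s$ be binary, with success probability proportional to the function, and observe a success. By (A.5) below,
$$W_s^m=\pi_s^c(W_s),\qquad W_s^mH_s^m=\pi_s^c(W_sH_s).\tag{12}$$
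In both examples the last observation is uninformative, so $W_t=1$.

### 5.1 Example: Residual resampling

Let $\varepsilon>0$ be small and put $q=(1-\varepsilon)/(2+\varepsilon^2-\varepsilon)$. Let $X_1,\dots,X_{t-1}$ be independent with values in $\{0,1\}^2$. We take $\mathrm P(Z_s=1)=q$ and $\mathrm P(\Xi_s=Z_s\mid Z_s)=2/3$. Set $X_t=(Z_{t-1},0)$ and $f=\mathbb I(\xi_t=0)$. For $s<t$, let
$$W_s=\begin{cases}\varepsilon,&z_s=0,\\2+\varepsilon^2,&z_s=1.\end{cases}$$
These weights have mean one. As $\varepsilon\to0$, the two values of $W_s^m$ tend to $2/3$ and $4/3$, so Assumption 1 holds for small $\varepsilon$.

Write $\mu=\phi_t(f)=\varepsilon(1-q)\sim\varepsilon/2$. Then $H_{t-1}=\mathbb I(z_{t-1}=0)-\mu$, and $H_s=0$ for $s<t-1$. Also $u_t=b_{t-1}$. Taking $c=1-\mu$ in (5) gives $r_{t-1}\le q\varepsilon^2$. Hence
$$0<\sigma_t^2=u_{t-1}+r_{t-1}\le(1-q)\varepsilon^2+q(2+\varepsilon^2)^2\mu^2+q\varepsilon^2=O(\varepsilon^2).$$

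For the RBPF, the posterior probability of $Z_{t-1}=0$ given $\xi_{1:t-1}$ is at most $\varepsilon/W^m_{t-1}$. Thus $H_{t-1}^m=O(\varepsilon)$. All terms in the last expression of (6) are nonnegative, so
$$\tau_t^2\ge u_t^m-b_{t-1}^m=\mu(1-\mu)-O(\varepsilon^2).$$
Therefore $\tau_t^2/\sigma_t^2\to\infty$ as $\varepsilon\to0$.

*Remark 1.* The weights here are positive and bounded, the proposals are matched, and $f$ depends only on the simulated component. Formula (6) agrees with equations (3), (4), (7) and (8) of Chopin (2004). The example therefore contradicts the inequality $V_t^{m,r}\le V_t^r$ in Theorem 3 of that paper. The multinomial inequality there is unaffected.

### 5.2 Example: Stratified resampling

Fix $v_1,\dots,v_t>0$. Let $\theta>0$ be small, and put $\theta_s=\theta/v_s$ and $\varepsilon=\theta^2$. The component $\Xi_s$ takes the values $0$, $1$ and $\partial$. At time $s=1$ their probabilities are
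$$\big(\theta\theta_s,\ \ \theta(1-\theta_s),\ \ 1-\theta\big).\tag{13}$$
Each $Z_s$ is Bernoulli$(\varepsilon)$, independently of $\Xi_s$ and of the past. If $\Xi_s\ne\partial$ and $Z_s=0$, then $\Xi_{s+1}=1-\Xi_s$. Otherwise $\Xi_{s+1}=\partial$.

For $s<t$, define
$$\omega_s(0)=\frac{1-\theta_{s+1}}{\theta_s},\qquad\omega_s(1)=\frac{\theta_{s+1}}{1-\theta_s}.$$
Let $W_s$ vanish when $\xi_s=\partial$, and otherwise let
$$W_s(\xi_s,0)=\frac{\omega_s(\xi_s)}{1-\varepsilon},\qquad W_s(\xi_s,1)=\frac{1-\theta}{\theta\varepsilon}.$$
Under (13), the weighted masses of $(0,0)$, $(1,0)$ and $\{z_s=1\}$ are $\theta(1-\theta_{s+1})$, $\theta\theta_{s+1}$ and $1-\theta$. By induction, $\pi_s(W_s)=1$ and $\xi_s$ has the law (13) under $\pi_s$ for every $s$.

Away from $\partial$, we have $W_s^m=\omega_s(\xi_s)+(1-\theta)/\theta$. Both $W_s(1,1)$ and $W_s^m(1)$ are nonconstant rational functions of $\theta$. They are thus irrational for all but countably many $\theta$, and Assumption 1 then holds. We let $\theta\to0$ through such values.

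Define
$$f_s(0)=\frac1{\theta_s},\qquad f_s(1)=-\frac1{1-\theta_s},\qquad f_s(\partial)=0,$$
and take $f=f_t(\xi_t)$. Then $\pi_s(f_s)=0$ and $B_s:=\pi_s(f_s^2)=v_s/(1-\theta_s)\to v_s$. Since $\omega_s(\xi)f_{s+1}(1-\xi)=-f_s(\xi)$, backward induction gives, for $s<t$ and $\xi_s\ne\partial$,
$$H_s=(-1)^{t-s-1}(1-z_s)f_{s+1}(1-\xi_s),\qquad W_sH_s=(-1)^{t-s}\frac{1-z_s}{1-\varepsilon}f_s(\xi_s).$$
Both functions vanish at $\partial$. Consequently $u_s\to v_s$ for $s\le t$, and $b_s=B_{s+1}\to v_{s+1}$ for $s<t$.

*The RBPF.* By (12), $W_s^mH_s^m=\pm f_s$. Thus $u_s^m=B_s$, while $d_s^m\le b_s^m\le B_s\theta/(1-\theta)\to0$ for $s<t$. Hence
$$\tau_t^2\to\sum_{s=1}^tv_s.\tag{14}$$

*The SPF.* Call the state $(1,0)$ *light*. Let $H'$ equal $H_s$ on this state and zero elsewhere. Then
$$\pi_s\big(W_s(H_s-H')^2\big)=\theta_{s+1}B_{s+1}\to0.$$
By the continuity bound (A.3), replacing $H_s$ by $H'$ changes $d_s$ by $o(1)$.

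Pairs of weight zero play no part in (3). Among the other pairs, the light state has probability $\rho=(1-\theta_s)(1-\varepsilon)$ and weight $\delta=\theta_{s+1}/\rho$. If the first interval and the next $\lceil y/\delta\rceil$ nonempty intervals are light, then $\mathsf h(x+y)=H^{(1)}$ in (3). Since $H'$ has constant sign, its function $C$ satisfies
$$C(y)\ge\pi_s(W_sH'^2)\,\rho^{\lceil y/\delta\rceil}\longrightarrow v_{s+1}e^{-yv_{s+1}/v_s}.$$
Fatou's lemma gives $\liminf d_s\ge\Gamma(v_s,v_{s+1})$, so
$$\limsup\sigma_t^2\le\sum_{s=1}^tv_s-\sum_{s=1}^{t-1}\Gamma(v_s,v_{s+1}).\tag{15}$$

## 6. DISCUSSION

The two examples share a mechanism. The SPF simulates $Z_s$ before resampling, so a low-variance scheme can keep the frequencies of its values close to their targets. The RBPF integrates $Z_s$ out. Its randomness then returns in the independent draws of $\Xi_{s+1}$, where the resampling scheme has no control over it. Our lower bounds on $\tau_t^2$ use only $r_s^m\ge0$, so they would persist if the resampling variance of the RBPF were zero.

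Theorem 4 also shows how far the design rule of Lindsten et al. (2011) carries over. Suppose that one RBPF particle costs as much as $c$ SPF particles. Asymptotically, Rao-Blackwellisation pays off when $Q=\sigma_t^2/\tau_t^2$ exceeds $c$. Under Assumption 1, for any proposals giving positive variances, (11) yields
$$\frac{e-2}e\,Q^{\rm mul}\le Q^{\rm str}\le\frac e{e-2}\,Q^{\rm mul}.$$
The multinomial calculation therefore settles the stratified case whenever $Q^{\rm mul}$ and $c$ differ by a factor of more than $3.79$.

These statements concern the limit $N\to\infty$ for a fixed model, with resampling at every step. The extremal models have very uneven weights, and we do not claim that they are typical. The shuffle is immaterial for $t=2$, because the initial particles are independent and identically distributed. For $t>2$ our proofs need it. Sorted and systematic resampling are not covered.

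## 7. CONCLUSIONS

The variance expression of Lindsten et al. (2011) extends to residual and shuffled stratified resampling, but the guarantee of a reduction does not. For matched proposals and under Assumption 1, the possible increase in asymptotic variance is unbounded in the residual case. In the stratified case the worst factor is exactly $1/(1-\lambda_t)$ at time $t$, and exactly $e/(e-2)$ over all horizons.

## Appendix A. PROOFS

We first record some identities for a pair satisfying (2). Let
$$g_k(x)=\mathrm E[H^k\,\mathbb I(W>x)],\qquad k=0,1,2.$$
These functions are integrable on $[0,\infty)$. Let $U=\sum_{n\ge0}\mathrm P(S_n\in\cdot\,)$ be the renewal measure, which is locally finite. Every $y\ge0$ lies in exactly one interval $[S_n,S_{n+1})$, so $U*g_0=\mathbf 1$.

Splitting (3) according to the interval that contains $x+y$ gives
$$C(y)=\int_y^\infty g_2(x)\,dx+(U*g_1*g_1)(y).\tag{A.1}$$
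The inequality $2|hh'|\le h^2+h'^2$ implies $|g_1|*|g_1|\le g_0*g_2$. The last term in (A.1) is therefore absolutely convergent, with modulus at most $\int_0^yg_2$. The same splitting shows that
$$\mathrm E\int_0^{W^{(1)}}\big(H^{(1)}-\mathsf h(x+y)\big)^2dx=2\,U*(g_0*g_2-g_1*g_1)(y)=2\big(C(0)-C(y)\big).$$
Since $C(0)=\mathrm E[WH^2]$, it follows that
$$r^{\rm str}=\int_0^1(1-y)\,\mathrm E\int_0^{W^{(1)}}\big(H^{(1)}-\mathsf h(x+y)\big)^2dx\,dy.\tag{A.2}$$
For each scheme, $r$ is thus a nonnegative quadratic form in $H$, bounded by $2\mathrm E[WH^2]$. In particular,
$$\big|\sqrt{r(W,H)}-\sqrt{r(W,H')}\big|^2\le2\,\mathrm E[W(H-H')^2].\tag{A.3}$$

### A.1 Proof of Theorem 1

**Lemma 1.** Let $(W,H)$ satisfy (2) and the arithmetic condition of Assumption 1 for the chosen scheme. For each $N$, let $(w_i,h_i)_{i\le N}$ be deterministic, with $w_i\ge0$ and $\sum_iw_i=N$. Suppose that the empirical law of these pairs converges weakly to the law of $(W,H)$, and that $N^{-1}\sum_iw_ih_i^2\to\mathrm E[WH^2]$. Then
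$$T=N^{-1/2}\sum_i(O_i-w_i)h_i$$
converges in distribution to $\mathcal N(0,r(W,H))$. Moreover, $r(W,H)\le\mathrm E[WH^2]$.

**Proof.** Given the permutation, if there is one, $T$ is a centred sum of independent draws. Bounding each variance by a second moment gives
$$\mathrm ET^2\le N^{-1}\sum_iw_ih_i^2.\tag{A.4}$$
The last assertion will therefore follow from the first by Fatou's lemma.

*Reduction to bounded values.* The functions $w$ and $wh^2$ are uniformly integrable under the empirical laws. By (A.4), clipping the $h_i$ at $\pm K$ changes $T$ by a term whose limiting mean square tends to zero as $K\to\infty$. In view of (A.3), we may assume that the $h_i$ are uniformly bounded. Lindeberg's condition is then automatic. It remains to show that the conditional variance of $T$ converges in probability to $r(W,H)$.

For multinomial resampling this follows from weak convergence and uniform integrability. For residual resampling it follows from weak convergence, because the fractional part, as a function on $[0,\infty)$, is almost surely continuous at $W$.

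*The stratified variance.* In the permuted labelling, the conditional variance is
$$\frac1N\sum_{i<j}(h_i-h_j)^2m_{ij},\qquad m_{ij}=\sum_n|I_i\cap[n-1,n)|\;|I_j\cap[n-1,n)|.$$
Only the stratum containing the right endpoint of $I_i$ contributes to $\sum_{j>i}m_{ij}$, so this sum is at most one.

Fix $L$. The terms with $j>i+L$ vanish unless $w_{i+1}+\dots+w_{i+L}<1$. Any fixed number of consecutive permuted pairs converges in law to independent copies of $(W,H)$, and its law does not depend on its position. Discarding these terms therefore causes an expected error with upper limit at most a constant times $\mathrm P(S_L\le1)$. This tends to zero as $L\to\infty$.

For $i\le N-L$, the remaining sum over $j$ has the form $\Psi(\vartheta_i;p_i,\dots,p_{i+L})$. Here $p_j=(w_j,h_j)$, the phase $\vartheta_i$ is the left endpoint of $I_i$ modulo one, and $\Psi$ is bounded and continuous. Write $P_j=(W^{(j)},H^{(j)})$. We claim that the average over $i$ converges in $\mathsf L^1$ to
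$$\bar\Psi=\int_0^1\mathrm E\,\Psi(\vartheta;P_1,\dots,P_{L+1})\,d\vartheta.$$

Divide the indices into blocks of length $B$, and take the supremum over the starting phase of each block. The upper limit of the $\mathsf L^1$ error is then at most
$$\epsilon_B=\mathrm E\sup_\vartheta\Big|\frac1B\sum_{i=1}^B\Psi(\vartheta+S_{i-1};P_i,\dots,P_{i+L})-\bar\Psi\Big|.$$

To prove that $\epsilon_B\to0$, first let $\Psi=e^{2\pi\mathrm ik\vartheta}\psi$, with $\psi$ a bounded function of the pairs. For $k=0$, use the law of large numbers for finitely dependent variables. For $k\ne0$, we have $\bar\Psi=0$ and the modulus does not depend on $\vartheta$. If $j>i+L$, the expected product of the $j$th summand and the conjugate of the $i$th is a fixed constant times $\varphi^{j-i-L-1}$, where $\varphi=\mathrm Ee^{2\pi\mathrm ikW}$. The arithmetic condition gives $\varphi\ne1$, so the geometric partial sums are bounded. The average thus has mean square $O(1/B)$.

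For general $\Psi$, take Fejér means in $\vartheta$. They are uniformly bounded, have the same $\bar\Psi$, and converge uniformly in $\vartheta$ for each value of the other arguments. Dominated convergence gives $\epsilon_B\to0$, which proves the claim.

Under a uniform phase, two points at distance $y$ share a stratum with probability $(1-y)_+$. Hence $\bar\Psi$ increases to (A.2) as $L\to\infty$. ■

We now prove the theorem. Let $\pi_s^N$ and $\tilde\phi_s^N$ be the unweighted empirical measures before and after resampling at time $s$. Since $O_i$ has conditional mean $w_i$, induction gives, for $g\ge0$,
$$\mathrm E[\bar W_1\cdots\bar W_s\,\tilde\phi_s^N(g)]=\phi_s(g),\qquad\mathrm E[\bar W_1\cdots\bar W_s\,\pi_{s+1}^N(g)]=\pi_{s+1}(g).$$

We claim that $\pi_s^N(g)\to\pi_s(g)$ and $\tilde\phi_s^N(g)\to\phi_s(g)$ in probability whenever $g$ is integrable under the limit. This holds for $\pi_1^N$. If it holds up to $\pi_s^N$, then $\bar W_1,\dots,\bar W_s\to1$ and the weighted averages converge to $\phi_s(g)$. For bounded $g$, resampling and propagation add conditionally centred errors of variance $O(1/N)$. Truncation, the two identities above and Markov's inequality extend the conclusion to integrable $g$. The identities also show that any fixed null set is avoided with probability tending to one.

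Put $A_s=\sqrt N\,\pi_s^N(W_sH_s)$. With probability tending to one,
$$A_{s+1}=A_s/\bar W_s+T_s+M_{s+1},$$
where
$$T_s=N^{-1/2}\sum_i(O_i-w_i)H_s(x_s^i),\qquad M_{s+1}=A_{s+1}-\sqrt N\,\tilde\phi_s^N(H_s).$$

By the law of large numbers just proved, every subsequence has a further subsequence along which $(w_i,H_s(x_s^i))_{i\le N}$ almost surely satisfies the hypotheses of Lemma 1. The conditional characteristic function of $T_s$ therefore converges in probability to that of $\mathcal N(0,r_s)$. The lemma also gives $0\le r_s\le b_s$.

Given the history up to and including resampling, $M_{s+1}$ is a sum of independent centred variables. For $K\ge0$ and $g=W_{s+1}H_{s+1}$, set
$$\chi_K(x)=\int R_s(x,dx')\,\big(g(x')-H_s(x)\big)^2\,\mathbb I\big(|g(x')-H_s(x)|>K\big).$$
The conditional variance of $M_{s+1}$ is $\tilde\phi_s^N(\chi_0)$, which tends to $u_{s+1}-b_s$. The conditional Lindeberg condition holds because $\tilde\phi_s^N(\chi_K)\to\phi_s(\chi_K)$, and this limit vanishes as $K\to\infty$.

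Since $A_1$ converges to $\mathcal N(0,u_1)$, successive conditioning of characteristic functions shows that $A_t$ converges to $\mathcal N(0,\sigma_t^2)$. Finally, $\sqrt N(\hat f^N_{\sf SPF}-\phi_t(f))=A_t/\bar W_t$ when $\bar W_t>0$. The argument applies unchanged to the RBPF. ■

### A.2 Proof of Theorem 2

The computation of $u_s-u_s^m$ follows Lindsten et al. (2011). Assumption 2 gives $\pi_s(d\xi,dz)=a_s(\xi)\pi_s^m(d\xi)\pi_s^c(dz\mid\xi)$. Let $g\in\mathsf L^1(\phi_s)$. Computing $\phi_s(\chi g)$ in two ways, for bounded functions $\chi$ of $\xi$, yields
$$a_s\,\pi_s^c(W_sg)=W_s^m\,\phi_s^c(g)\qquad\pi_s^m\text{-almost surely}.\tag{A.5}$$

The identity $H_s^m=\phi_s^c(H_s)$ holds at $s=t$. If it holds at $s$, then, $\phi_{s-1}^m$-almost surely,
$$\phi_{s-1}^c(H_{s-1})=R_{s-1}^m\big(a_s\pi_s^c(W_sH_s)\big)=R_{s-1}^m(W_s^mH_s^m)=H_{s-1}^m.$$
So it holds for all $s$. Splitting the conditional second moment into a squared mean and a variance now gives
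$$u_s=\pi_s^m\Big[\frac{(W_s^mH_s^m)^2}{a_s}+a_s\mathrm{Var}_{\pi_s^c}(W_sH_s)\Big].\tag{A.6}$$
Subtracting the two versions of (6) proves (7). ■

### A.3 Proof of Theorem 3

Write $u=\mathrm E[W^2H^2]$ and $b=\mathrm E[WH^2]$. If $u=0$, both sides of (9) vanish. Otherwise put $\gamma=b/u>0$. Let $G=\mathbf 1*g_1$. By (A.1),
$$r^{\rm str}=\int_0^1(1-x)^2g_2(x)\,dx-2\,(U*G*G)(1).\tag{A.7}$$

*Step 1: removing the renewal measure.* Since $\mathrm E[WH]=0$,
$$G(x)=\mathrm E[H\min(W,x)]=-\mathrm E[H(W-x)\,\mathbb I(W>x)].$$
Define
$$\eta(x)=H\big(1-\gamma(W-x)\big),\qquad\eta_k(x)=\mathrm E[\eta(x)^k\,\mathbb I(W>x)],\quad k=1,2.$$
The function $\eta_2$ is locally integrable, because $\eta_2\le2g_2+2\gamma^2u$. Also $\eta_1=g_1+\gamma G=G'+\gamma G$ almost everywhere, and $G(0)=0$. With $e_\gamma(x)=e^{-\gamma x}$, this gives
$$G=e_\gamma*\eta_1.$$

Let $(\tilde W,\tilde\eta)$ be an independent copy of $(W,\eta)$. Take expectations in $2\eta(x)\tilde\eta(x')\le\eta(x)^2+\tilde\eta(x')^2$ on the event $\{W>x,\ \tilde W>x'\}$. We obtain
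$$2\eta_1(x)\eta_1(x')\le\eta_2(x)g_0(x')+g_0(x)\eta_2(x').$$
Hence $\eta_1*\eta_1\le g_0*\eta_2$. Since $U$ and $e_\gamma$ are nonnegative and $U*g_0=\mathbf 1$,
$$2\,U*G*G\le2\,e_\gamma*e_\gamma*\mathbf 1*\eta_2=\kappa'*\eta_2,\tag{A.8}$$
where $\kappa=2\,\mathbf 1*\mathbf 1*e_\gamma*e_\gamma$, that is,
$$\kappa(x)=2\int_0^x(x-y)\,ye^{-\gamma y}\,dy\ge0.$$
This function satisfies $\kappa(0)=\kappa'(0)=\kappa''(0)=0$. Each application of $d/dx+\gamma$ removes one factor $e_\gamma$, so
$$\kappa'(x)+\gamma\kappa(x)=2\int_0^x(x-y)e^{-\gamma y}dy,\qquad\kappa''(x)+2\gamma\kappa'(x)+\gamma^2\kappa(x)=2x.\tag{A.9}$$

Write $\bar x=(1-x)_+$. Inserting (A.8) in (A.7) gives
$$r^{\rm str}\ge\mathrm E[H^2\ell(W)],\qquad\ell(w)=\int_0^w\Big[\bar x^2-\kappa'(\bar x)\big(1-\gamma(w-x)\big)^2\Big]dx.\tag{A.10}$$

*Step 2: a quadratic lower bound for $\ell$.* Differentiation gives
$$\ell'(w)=\bar w^2-\kappa'(\bar w)+2\gamma\int_0^w\kappa'(\bar x)\big(1-\gamma(w-x)\big)dx.$$
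In particular, $\ell(0)=0$ and $\ell'(0)=1-\kappa'(1)$. Differentiating again and using (A.9),
$$
\begin{aligned}
\ell''(w)&=-2\bar w+\kappa''(\bar w)+2\gamma\kappa'(\bar w)-2\gamma^2\big(\kappa(1)-\kappa(\bar w)\big)\\
&=\gamma^2\kappa(\bar w)-2\gamma^2\kappa(1)\ \ge\ -2\gamma^2\kappa(1).
\end{aligned}
$$
Therefore $\ell(w)\ge(1-\kappa'(1))w-\gamma^2\kappa(1)w^2$ for all $w\ge0$. By (A.10), the relation $\gamma u=b$ and (A.9),
$$d^{\rm str}=b-r^{\rm str}\le\kappa'(1)\,b+\gamma^2\kappa(1)\,u=b\big(\kappa'(1)+\gamma\kappa(1)\big)=\Gamma(u,b).$$
■

### A.4 Proof of Theorem 4

The second form in (8) shows that $\Gamma$ is nonnegative, concave and homogeneous of degree one. It is therefore superadditive and nondecreasing in each argument.

(i) By Theorem 3 and $b_s\le u_{s+1}$,
$$0\le\sum_{s<t}d_s\le\sum_{s<t}\Gamma(u_s,u_{s+1})\le\lambda_t\sum_{s\le t}u_s.$$
Together with (6), this proves (11), and the same argument applies to the RBPF. For any $v$ admissible in (10), superadditivity gives
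$$\sum_{s<t}\Gamma(v_s,v_{s+1})\le\Gamma(1-v_t,1-v_1)\le\Gamma(1,1)=2/e,$$
so $\lambda_t\le2/e<1$. If $a_s\le\bar a$, then (A.6) gives $u_s^m\le\bar au_s$. Hence
$$\tau_t^2\le\sum_su_s^m\le\bar a\sum_su_s\le\frac{\bar a\,\sigma_t^2}{1-\lambda_t}.$$

(ii) Part (i) with $\bar a=1$ gives $\Lambda_t^{\rm str}\le1/(1-\lambda_t)$. Conversely, take positive $v_s$ summing to one. By (14) and (15),
$$\Lambda_t^{\rm str}\ge\Big(1-\sum_{s<t}\Gamma(v_s,v_{s+1})\Big)^{-1}.$$
Since $\Gamma$ is continuous, the supremum of the right-hand side is $1/(1-\lambda_t)$. The choice $v_s=1/t$ gives $\lambda_t\ge2(t-1)/(et)$. Appending a zero coordinate shows that $\lambda_{t+1}\ge\lambda_t$. Thus $\lambda_t$ increases to $2/e$.

(iii) This was shown in Section 5.1.

Both examples use finite state spaces, bootstrap proposals and test functions of $\xi_t$, which proves the last assertion. ■
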